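# A Short Proof of Asymptotic-Minimax Optimality for Quadrature Estimators with Positivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wavelet estimator of a nonnegative function can be made nonnegative and smooth by convolving its positive part with a kernel. Dechevsky, MacGibbon and Penev (1998) showed that the rate of convergence survives when this convolution is computed by a suitable composite quadrature formula. We give a short proof of their theorem, for all three of their meshes at once, with the same risk constant and the same formulae for the admissible steps. We compare the clipped estimator with the smoothed *true* function. The quadrature error then has to be estimated only for a smooth, non-random integrand. The argument also shows that the sign changes of the estimator need not be located.

## 0 Introduction

Thresholded wavelet estimators, such as that of Delyon and Juditsky [DJ], attain minimax rates over Besov classes, but they may take negative values even when the unknown function $h$ does not. Dechevsky and MacGibbon [DM1] replace such an estimator $\hat h$ by $\Phi_\varepsilon*\hat h_+$, where $\Phi_\varepsilon$ is a nonnegative kernel of bandwidth $\varepsilon$. Dechevsky, MacGibbon and Penev [DMP] replace the convolution in turn by a quadrature sum $Q\hat h_+$. Their main result says how fine the mesh must be for $Q\hat h_+$ to keep the rate of $\hat h$. It is Theorem 3.3 of [DMP], of which their Theorems 3.2 and 3.4 are the limiting cases.

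The proof in [DMP], the only one we know of, starts from the theorem of [DM1] and estimates the quadrature error for the integrand $\Phi_\varepsilon(x-t)\hat h_+(t)$. This integrand has limited smoothness, and has corners where $\hat h$ changes sign. Cells near the corners are treated by one argument and the remaining cells by another. The tools are averaged moduli of smoothness, Steklov means, Marchaud inequalities and the identification of $A$-spaces with Besov spaces.

We avoid this integrand. The function $g=\Phi_\varepsilon*h$ is nonnegative, so $|\hat h_+-g|\le|\hat h-g|$. Since $Q$ is a positive linear operator,

$$|Q\hat h_+-h|\ \le\ |\Phi_\varepsilon*g-h|\ +\ |Qg-\Phi_\varepsilon*g|\ +\ Q|\hat h-g|. \tag{0.1}$$

The positive part has disappeared. The first term is an ordinary bias. The second is a quadrature error for an integrand as smooth as the kernel, so Taylor's formula bounds it. For the third we need only that the weights in each cell are nonnegative and add up to its length.

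The ingredients are classical. That clipping cannot increase the error is familiar in density estimation (cf. [G], [DM1]). Inserting a smooth comparison function is the usual way to study sampling operators; see Sendov and Popov [SP], or Kolomoitsev and Lomako [KL, Theorem 4.1]. In [DMP] that function is a Steklov mean of $\hat h$ on the scale of the mesh. Proposition 2.1 below is a variant of the Plancherel–Pólya–Nikol'skiĭ sampling inequality (cf. [N, Chapter 3]). Our contribution is the choice of $g$ and the resulting reduction (0.1).

No result of [DMP] or [DM1] is used. Besides textbook inequalities, we quote only a bound of [DJ] for the *unconstrained* estimator, on which [DMP] also relies.

Section 1 lists notation. Section 2 describes the quadrature estimators. The main results are stated in Section 3 and applied in Section 4. Section 5 contains the proofs, and Section 6 two further remarks.

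## 1 Preliminaries

All functions are real-valued and defined on $\mathbb R$. We write $x_+=\max\{0,x\}$, and $\|\cdot\|_p$ is the norm of $L_p(\mathbb R)$. The constant $c$ may change from line to line.

*Modulus of smoothness.* $\omega_2(f;\varepsilon)_p=\sup_{|t|\le\varepsilon}\|f(\cdot+t)-2f+f(\cdot-t)\|_p$.

*Kernel.* We fix integers $r\ge2$ and $1\le r_1\le r$. The kernel $\Phi\in C^r(\mathbb R)$ is even, nonnegative, supported in $[-1,1]$, and has integral $1$. We put $\Phi_\varepsilon=\varepsilon^{-1}\Phi(\cdot/\varepsilon)$.

*Besov spaces* (see [BL], [N]). Fix an even Schwartz function $G$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $G_j=2^jG(2^j\cdot)$ and

$$w_0=G_0*w,\qquad w_j=(G_j-G_{j-1})*w\quad(j\ge1),\qquad \|w\|_{B^s_{pq}}=\big\|\big(2^{js}\|w_j\|_p\big)_{j\ge0}\big\|_{\ell_q}.$$

Since $w_j$ has its spectrum in $[-2^j,2^j]$, the inequalities of Bernstein and Nikol'skiĭ [N, Chapter 3] give

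$$\|w_j'\|_p\le2^j\|w_j\|_p,\qquad \|w_j\|_{p_1}\le c\,2^{j(1/p-1/p_1)}\|w_j\|_p\qquad(1\le p\le p_1\le\infty). \tag{1.1}$$

Hence, if $w\in B^\tau_{p1}$ with $\tau\ge1/p$, then $\sum w_j$ converges uniformly, and $\|w\|_{p_1}\le c\|w\|_{B^\tau_{p1}}$ for $p_1\ge p$. We always take the continuous version of such a $w$.

*Envelope* (the upper Baire function of $|w|$, cf. [SP]). Given $\eta>0$, put $\overline w(t)=\sup_{|t'-t|\le\eta}|w(t')|$, and let $\chi$ be the indicator of $[-\eta,\eta]$. For locally absolutely continuous $w$, the fundamental theorem of calculus gives

$$\overline w\le|w|+\chi*|w'|. \tag{1.2}$$

*Abbreviations.* For $1\le p,p_1\le\infty$ and $R>0$,

$$p_0=\min\{p,p_1\},\qquad \gamma=\frac1{p_0}-\frac1{p_1},\qquad \Lambda=R^{1/p_0-1/p},\qquad H=\|\Phi\|_{W^1_{p_1}}=\|\Phi\|_{p_1}+\|\Phi'\|_{p_1}.$$

Note that $0\le\gamma\le1/p$.

## 2 Quadrature estimators

**Definition 2.1.** *An $(\varepsilon,\delta,\delta_1)$-rule is a locally finite partition of $\mathbb R$ into intervals $\Delta_\mu$ (cells), each with finitely many nodes $t_{\mu k}$ in its closure and weights $A_{\mu k}\ge0$. Every cell must be of one of two types:*

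- *low order: $|\Delta_\mu|\le\delta\varepsilon$, and $\sum_kA_{\mu k}F(t_{\mu k})=\int_{\Delta_\mu}F$ for constant $F$;*
- *high order: $|\Delta_\mu|\le\delta_1\varepsilon$, and the same identity holds for polynomials $F$ of degree less than $r_1$.*

*If a type is not used, its parameter may be set to $0$. The associated operator is*

$$Qf(x)=\sum_\mu\sum_kA_{\mu k}\,\Phi_\varepsilon(x-t_{\mu k})\,f(t_{\mu k}).$$

For a compactly supported estimator $\hat h$, the *quadrature estimator* $Q\hat h_+=Q(\hat h_+)$ is a finite nonnegative combination of translates of $\Phi_\varepsilon$. It is therefore nonnegative, compactly supported and of class $C^r$. The cells, nodes and weights may depend measurably on the sample.

**Example 2.1.** The three constructions of [DMP] are rules of this kind.

(A) In their Theorem 3.2, all cells are of low order and have length $\delta\varepsilon$.

(B) In their Theorem 3.3, an interval $[k\varepsilon,(k+1)\varepsilon]$ is divided into low-order cells if it contains a sign change of $\hat h$, and into high-order cells otherwise.

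(C) In their Theorem 3.4, all cells are of high order, and the sign changes are among their endpoints. The cell length is printed as $\delta_1$ in [DMP, (3.55), (3.56)]. It must be read as $\delta_1\varepsilon$, as in the proof given there; otherwise $Q\hat h_+$ would tend to $0$ almost everywhere as $\varepsilon\to0$.

Since $Q$ uses point values, we need to control an envelope by integral norms. Put $\eta_0=1/(8\|G'\|_1)$.

**Proposition 2.1.** *Let $1\le p,p_1\le\infty$, $\tau>0$, $\tau\ge1/p$ and $0<\eta\le\eta_0$. For every $w\in B^\tau_{p1}\cap L_{p_1}$ there are functions $y,z\ge0$ with*

$$\overline w\le y+z,\qquad \|y\|_{p_1}\le\tfrac54\|w\|_{p_1},\qquad \|z\|_p\le c(p,\tau)\,\eta^\tau\|w\|_{B^\tau_{p1}}.$$

## 3 Main results

The core of the paper is a deterministic inequality. Put $\theta=\min\{1,\ \eta_0,\ 1/(30\|\Phi'\|_1)\}$.

**Theorem 3.1.** *Let $1\le p,p_1\le\infty$, $\tau>0$, $\tau\ge1/p$, and $B=B^\tau_{p1}$. Let $f,h\in B$ be supported in $[-R/2,R/2]$, with $h\ge0$. Take an $(\varepsilon,\delta,\delta_1)$-rule with $\varepsilon\le\min\{1,R\}$ and $\delta,\delta_1\le\theta$, and put $\eta=\varepsilon\max\{\delta,\delta_1\}$. Then*

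$$\|h-Qf_+\|_{p_1}\le\tfrac43\|h-f\|_{p_1}+\tfrac53\,\omega_2(h;\varepsilon)_{p_1}+c_0\Lambda H\big(\delta+D\delta_1^{r_1}+\varepsilon^{-\gamma}\eta^\tau\big)\big(\|f\|_B+\|h\|_B\big), \tag{3.1}$$

*where $c_0=c_0(p,p_1,\tau)$ and $D=D(\Phi,r_1)$.*

We apply it to the estimator of [DJ], based on $N$ observations in the density or the regression model. That estimator uses compactly supported orthonormal $C^r$ wavelets on the levels $j\le j_1$, where $2^{j_1}\asymp N/\ln N$. The empirical coefficients are thresholded at $\lambda_j=\kappa\sqrt{(j-j_0)_+/N}$, where $2^{j_0}\asymp N^{1/(2s+1)}$ and $\kappa$ is a sufficiently large constant. We need only the following qualitative consequence of its rates of convergence.

**Theorem 3.A** ([DJ, Theorem 1], as also invoked in [DMP]). *Let $1\le p,q\le\infty$, $\tau>0$ and $1/p\le\tau<s<r$. The estimator of [DJ] satisfies $E\|\hat h-h\|^2_{B^\tau_{p1}}=O(1)$ as $N\to\infty$, uniformly over $h$ supported in a fixed bounded interval with $\|h\|_{B^s_{pq}}\le L$.*

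The next statement contains Theorems 3.2–3.4 of [DMP].

**Theorem 3.2.** *Let $1\le p,p_1,q\le\infty$, and assume the following.*

(i) *$h\ge0$ and $\|h\|_{B^s_{pq}}\le L$. Both $h$ and $\hat h$ are supported in $[-R/2,R/2]$, with $R$ independent of $N$.*

(ii) *$s_0$ and $\sigma$ are positive, $1/p\le s_0\le1$, $1/p\le\sigma$, and $\max\{s_0,\sigma\}<s<r$. If only low-order cells are used, we put $\sigma=s_0$ and also admit $s=s_0$, $q=1$.*

(iii) *For strictly increasing functions $\alpha,\beta$ with $\alpha(0+)=\beta(0+)=0$, for all small $t$ and all $N>N_0$,*

$$\omega_2(h;t)_{p_1}\le L\beta(t),\qquad E\|h-\hat h\|_{p_1}^2\le K\alpha(1/N).$$

(iv) *$\hat h$ is the estimator of [DJ], or any estimator for which, with some constant $M$ and all large $N$,*

$$E\big(\|\hat h\|_{B^\tau_{p1}}+\|h\|_{B^\tau_{p1}}\big)^2\le M^2\qquad\text{for }\tau\in\{s_0,\sigma\}. \tag{3.2}$$

*Then there are $c_1>0$, independent of $N$, $K$ and $\Phi$, and $N_1\ge N_0$ with the following property. Put*

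$$C=\frac{c_1K^{1/2}}{R^{1-1/p}H},\qquad C_2=\frac C{1+D},\qquad \varepsilon_N=\beta^{-1}\Big(\frac{10}L\sqrt{K\alpha(1/N)}\Big),$$

$$u_N=C\,\alpha(1/N)^{1/2}\varepsilon_N^{1-1/p_1},\qquad u_{1,N}=C_2\,\alpha(1/N)^{1/2}\varepsilon_N^{1-1/p_1},$$

$$\delta_N=\min\big\{u_N,\ u_N^{1/s_0}/\varepsilon_N\big\},\qquad \delta_{1,N}=\min\big\{u_{1,N}^{1/r_1},\ u_{1,N}^{1/\sigma}/\varepsilon_N\big\}. \tag{3.3}$$

*For $N>N_1$, every $(\varepsilon,\delta,\delta_1)$-rule with $0<\varepsilon\le\varepsilon_N$, $\delta\le\delta_N$ and $\delta_1\le\delta_{1,N}$ satisfies*

$$E\|h-Q\hat h_+\|_{p_1}^2\le400\,K\alpha(1/N). \tag{3.4}$$

**Remark 3.1.** These are the quantities of [DMP]. There $\rho=\rho_1=2$, so the risk constant $2^{2\rho_1}(3+2^{\rho/\rho_1})^{\rho_1}$ equals $400$, and their $\varepsilon_N$ is ours. Their critical indices (3.38) and (3.54) can be rewritten as

$$\frac1{s_0^*}=1+\frac{\log\varepsilon_N}{\log u_N},\qquad \frac1{\sigma^*}=\frac1{r_1}+\frac{\log\varepsilon_N}{\log u_{1,N}}.$$

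For large $N$ we have $u_N,u_{1,N}<1$, and (3.3) becomes

$$\delta_N=u_N^{\,1+(1/s_0-1/s_0^*)_+},\qquad \delta_{1,N}=u_{1,N}^{\,1/r_1+(1/\sigma-1/\sigma^*)_+}.$$

These are their formulae (3.35), (3.50) and (3.51), apart from one misprinted $\sigma^*$ in the last. Their parameter $r_0$ is a positive lower bound for $s_0$ and $\sigma$.

**Remark 3.2.** For fixed $\delta$ and $\delta_1$, the right-hand side of (3.1) is nondecreasing in $\varepsilon$, because $\tau\ge\gamma$. This gives the whole range $0<\varepsilon\le\varepsilon_N$. The corresponding bound (7.28) of [DMP] contains the term $\delta\varepsilon^{-(1-1/p_1)}$ and is evaluated there only at $\varepsilon=\varepsilon_N$.

## 4 Applications

In constructions (B) and (C), high-order formulae are used only on cells where $\hat h$ keeps its sign. Theorem 3.2 has no such restriction, and so it includes the following case.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, with $s>\max\{s_0,\sigma\}$, let $N>N_1$ and $0<\varepsilon\le\varepsilon_N$. Take the uniform mesh of step $\delta_{1,N}\varepsilon$. On every cell use a formula with nonnegative weights that is exact for degrees less than $r_1$. Then (3.4) holds.*

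Thus the large step of (C) is available with a mesh chosen before the data are seen. One value of the estimator involves at most $2/\delta_{1,N}+2$ cells. Whenever $\alpha(1/N)$ is the minimax rate, this estimator attains it.

## 5 Proofs

**Proof of Proposition 2.1.** Let $J\ge0$ be the largest integer with $2^J\eta\le\eta_0$, and put $v=G_J*w$. By (1.2) for $v$, and since $|v|\le|w|+\overline{w-v}$,

$$\overline w\le\overline v+\overline{w-v}\le y+z,\qquad\text{where}\quad y=|w|+\chi*|v'|,\quad z=2\,\overline{w-v}.$$

The bound for $y$ follows from $\|\chi*|v'|\,\|_{p_1}\le2\eta\,2^J\|G'\|_1\|w\|_{p_1}\le\frac14\|w\|_{p_1}$.

For $p<\infty$, apply (1.2) to $|w_j|^p$ and integrate. Hölder's inequality and (1.1) give

$$\|\overline{w_j}\|_p^p\le\|w_j\|_p^p+2\eta p\,\|w_j\|_p^{p-1}\|w_j'\|_p\le(1+2p\,2^j\eta)\|w_j\|_p^p.$$

If $j>J$, then $2^j\eta>\eta_0$. As $\tau\ge1/p$, it follows that $\|\overline{w_j}\|_p\le c(2^j\eta)^\tau\|w_j\|_p$. This also holds for $p=\infty$, where $\|\overline{w_j}\|_\infty=\|w_j\|_\infty$. Since $z\le2\sum_{j>J}\overline{w_j}$, summation gives the bound for $z$. $\square$

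**Proof of Theorem 3.1.** Put $g=\Phi_\varepsilon*h$, $w=f-g$ and $\omega=\omega_2(h;\varepsilon)_{p_1}$. Since $g\ge0$, we have $|f_+-g|\le|w|$, and hence

$$|Qf_+-h|\le|\Phi_\varepsilon*g-h|+|Qg-\Phi_\varepsilon*g|+Q|w|. \tag{5.1}$$

*The first term.* As $\Phi$ is even,

$$g(x)-h(x)=\tfrac12\int\Phi_\varepsilon(t)\,[h(x+t)-2h(x)+h(x-t)]\,dt,$$

so $\|g-h\|_{p_1}\le\omega/2$. Convolution with $\Phi_\varepsilon$ increases neither the $L_{p_1}$-norm nor the $B$-norm. Therefore

$$\|\Phi_\varepsilon*g-h\|_{p_1}\le\omega,\qquad \|w\|_{p_1}\le\|f-h\|_{p_1}+\omega/2,\qquad \|w\|_B\le\|f\|_B+\|h\|_B. \tag{5.2}$$

*The second term.* On a cell $\Delta$, a function $F\in C^m$ differs from its Taylor polynomial of degree $m-1$ at an endpoint by at most $|\Delta|^{m-1}\int_\Delta|F^{(m)}|$. So a formula with nonnegative weights, exact for degrees less than $m$, has error at most $2|\Delta|^m\int_\Delta|F^{(m)}|$.

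Take $F(t)=\Phi_\varepsilon(x-t)g(t)$ and $m\in\{1,r_1\}$. By Leibniz's rule,

$$\int_{\mathbb R}|F^{(m)}|\le\sum_{i=0}^m\binom mi\big(|\Phi_\varepsilon^{(i)}|*|\Phi_\varepsilon^{(m-i)}|*h\big)(x).$$

The right-hand side has $L_{p_1}$-norm at most $D_m\varepsilon^{-m}\|h\|_{p_1}$, where $D_m=\sum_i\binom mi\|\Phi^{(i)}\|_1\|\Phi^{(m-i)}\|_1$. Put $D=D_{r_1}/D_1$. Summing over the cells of both types, we obtain

$$\|Qg-\Phi_\varepsilon*g\|_{p_1}\le2D_1(\delta+D\delta_1^{r_1})\|h\|_{p_1}\le c\,\Lambda H(\delta+D\delta_1^{r_1})\|h\|_B. \tag{5.3}$$

Here we used $D_1=2\|\Phi'\|_1\le4H$ and $\|h\|_{p_1}\le c\Lambda\|h\|_B$. The latter follows from (1.1) if $p\le p_1$, and from Hölder's inequality otherwise.

*The third term.* The weights of a cell add up to its length, and each of its nodes is within $\eta$ of each of its points. Hence

$$Q|w|(x)\le\sum_\mu\int_{\Delta_\mu}\overline{\Phi_\varepsilon}(x-t)\,\overline w(t)\,dt=(\overline{\Phi_\varepsilon}*\overline w)(x).$$

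Take $y,z$ from Proposition 2.1. The function $\overline w$ vanishes outside an interval of length $R+4\varepsilon\le5R$. We may set $z=0$ outside that interval, and then $\|z\|_{p_0}\le5\Lambda\|z\|_p$.

By (1.2) and $\eta\le\theta\varepsilon$,

$$\|\overline{\Phi_\varepsilon}\|_\nu\le\varepsilon^{1/\nu-1}\big(\|\Phi\|_\nu+2\theta\|\Phi'\|_\nu\big),\qquad1\le\nu\le\infty.$$

For $\nu=1$ this is at most $16/15$. For $1/\nu=1-\gamma$ it is at most $4H\varepsilon^{-\gamma}$, because then $\nu\le p_1$. Young's inequality, with the first exponent for $y$ and the second for $z$, gives

$$\|Q|w|\,\|_{p_1}\le\tfrac{16}{15}\|y\|_{p_1}+4H\varepsilon^{-\gamma}\|z\|_{p_0}\le\tfrac43\|w\|_{p_1}+c\,\Lambda H\varepsilon^{-\gamma}\eta^\tau\|w\|_B. \tag{5.4}$$

Inserting (5.2)–(5.4) into (5.1) yields (3.1). $\square$

**Proof of Theorem 3.2.** For the estimator of [DJ], condition (3.2) follows from Theorem 3.A and the embedding $B^s_{pq}\hookrightarrow B^\tau_{p1}$ for $\tau<s$. The borderline case $s=s_0$ is checked in Remark 5.1.

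Put $a=\sqrt{K\alpha(1/N)}$. The numbers $\varepsilon_N,\delta_N,\delta_{1,N}$ tend to $0$, so for large $N$ Theorem 3.1 applies to every realization $f=\hat h$. We use it with $\tau=s_0$ if $\delta\ge\delta_1$, and with $\tau=\sigma$ otherwise. Let $c_0$ be the larger of the two resulting constants.

By (iii), $\omega_2(h;\varepsilon)_{p_1}\le L\beta(\varepsilon_N)=10a$. By (3.3) and $\tau\ge\gamma$,

$$\delta\le u_N,\qquad D\delta_1^{r_1}\le u_N,\qquad \varepsilon^{-\gamma}\eta^\tau\le\varepsilon_N^{-\gamma}\big(\varepsilon_N\max\{\delta,\delta_1\}\big)^\tau\le\varepsilon_N^{-\gamma}u_N.$$

Since $\varepsilon_N\le\min\{1,R\}$, it follows that

$$\Lambda H\big(\delta+D\delta_1^{r_1}+\varepsilon^{-\gamma}\eta^\tau\big)\le3\Lambda H\varepsilon_N^{-\gamma}u_N=3c_1a\,(\varepsilon_N/R)^{1-1/p_0}\le3c_1a.$$

Choose $c_1=2/(3c_0M)$. Then (3.1), (3.2) and Minkowski's inequality give

$$\big(E\|h-Q\hat h_+\|_{p_1}^2\big)^{1/2}\le\tfrac43a+\tfrac{50}3a+2a=20a.\qquad\square$$

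**Remark 5.1.** In the case $s=s_0\le1$, $q=1$, [DMP] invokes [DJ, Theorem 1] with $\tau=s$. To avoid relying on a limiting case of that theorem, we check (3.2) directly. The principle that thresholding preserves smoothness goes back to Donoho [Do].

Let $b_{jk}$ be the wavelet coefficients of $h$, of which $O(2^j)$ are relevant on level $j$. Let $\xi_{jk}$ be the errors of the empirical coefficients, and put $\zeta_{jk}=|\xi_{jk}|\,\mathbf 1\{2|\xi_{jk}|\ge\lambda_j\}$. We use the hypotheses of [DJ] as recorded in [CL, (11)–(13)]: each thresholded coefficient differs from $b_{jk}$ by at most $c(|b_{jk}|+\zeta_{jk})$, and, for some $\kappa_0$,

$$E\xi_{jk}^4\le cN^{-2},\qquad \Pr\big(2\sqrt N|\xi_{jk}|\ge\kappa_0\sqrt n\big)\le c\,2^{-4n}\qquad(0\le n\le j_1).$$

Since $h$ has compact support, we may lower $p$ to $1/s$; this affects only the value of $c_1$. The $B^s_{p1}$-norm is then equivalent to $\sum_j2^{j/2}\|b_{j\cdot}\|_{\ell_p}$ plus the norm of the finitely many coarsest scaling coefficients, whose errors have bounded second moments. So it suffices to bound the second moment of

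$$S=\sum_{j\le j_1}2^{j/2}\|\zeta_{j\cdot}\|_{\ell_p}.$$

Split $\zeta_{jk}=\zeta'_{jk}+\zeta''_{jk}$ according to whether $2\sqrt N|\xi_{jk}|<\kappa_0\sqrt{j_1}$ or not. Put $m=\max\{2,p\}$, and let the threshold constant satisfy $\kappa^2\ge m\kappa_0^2$. Summing the tail bound over $n$ for $\zeta'$, and using the Cauchy–Schwarz inequality for $\zeta''$, we get

$$\big(E(\zeta_{jk}')^m\big)^{1/m}\le cN^{-1/2}4^{-(j-j_0)_+},\qquad \big(E(\zeta_{jk}'')^2\big)^{1/2}\le cN^{-1/2}2^{-j_1}.$$

Bound the $\ell_p$-norm of $\zeta''_{j\cdot}$ by its $\ell_1$-norm. Since $s\le1$, Minkowski's inequality gives

$$(ES^2)^{1/2}\le\frac c{\sqrt N}\sum_{j\le j_1}\Big(2^{j(s+1/2)}4^{-(j-j_0)_+}+2^{3j/2-j_1}\Big)\le\frac c{\sqrt N}\Big(2^{j_0(s+1/2)}+2^{j_1/2}\Big)\le c.$$

## 6 Concluding remarks

- Randomness enters only through the final use of Minkowski's inequality. If the risk bound in (iii) and the bound (3.2) hold for moments of order $\rho\ge1$, the same proof applies with $a=(K\alpha(1/N))^{1/\rho}$. The square roots in the definitions become $\rho$-th roots, and the risk constant becomes $20^\rho$.

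- Remark 7.1 of [DMP] considers the possibly discontinuous kernel estimator of [LMS], with constants depending on its $p$-variation $V_p(w)=\sup\big(\sum_i|w(x_{i+1})-w(x_i)|^p\big)^{1/p}$, $p<\infty$. Here Proposition 2.1 has a one-line substitute. Take $y=|w|$, and let $z(t)$ be the oscillation of $w$ on $[t-\eta,t+\eta]$. Then
$$\|z\|_p^p=\int_0^{2\eta}\sum_{n\in\mathbb Z}z(t+2n\eta)^p\,dt\le2\eta\,V_p(w)^p.$$
Convolution with $\Phi_\varepsilon$ does not increase $V_p$, and $\|h\|_\infty\le V_p(h)$ for compactly supported $h$. So Theorem 3.1 holds with $\tau=1/p$ and with $\|\cdot\|_p+V_p$ in place of $\|\cdot\|_B$. Theorem 3.2 follows for $s_0=\sigma=1/p$ whenever (3.2) holds in this norm.

## References

[BL] J. Bergh, J. Löfström. *Interpolation Spaces. An Introduction.* Springer, 1976.

[CL] C. Chesneau, G. Lecué. Adapting to unknown smoothness by aggregation of thresholded wavelet estimators. arXiv:math/0612546, 2006.

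[DM1] L. Dechevsky, B. MacGibbon. Asymptotically minimax non-parametric function estimation with positivity constraints I. Les Cahiers du GERAD, G-99-24, 1999.

[DMP] L. Dechevsky, B. MacGibbon, S. Penev. Numerical methods for asymptotically minimax non-parametric function estimation with positivity constraints I. Preprint of September 17, 1998, whose numbering we follow. Later issued as Les Cahiers du GERAD, G-2000-33.

[DJ] B. Delyon, A. Juditsky. On minimax wavelet estimators. Appl. Comput. Harmon. Anal., 3 (1996), 215–228.

[Do] D.L. Donoho. De-noising by soft-thresholding. IEEE Trans. Inform. Theory, 41 (1995), 613–627.

[G] L. Gajek. On improving density estimators which are not bona fide functions. Ann. Statist., 14 (1986), 1612–1618.

[KL] Yu. Kolomoitsev, T. Lomako. Sharp $L_p$-error estimates for sampling operators. arXiv:2202.05034, 2022.

[LMS] O.V. Lepski, E. Mammen, V.G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Statist., 25 (1997), 929–947.

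[N] S.M. Nikol'skiĭ. *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer, 1975.

[SP] Bl. Sendov, V.A. Popov. *The Averaged Moduli of Smoothness.* Wiley, 1988.
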